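# Necessary conditions and sharp bounds for running maxima of φ-subgaussian random arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_{\mathbf n}=\max_{\mathbf k\le \mathbf n}g(\ln|\mathbf k|)\xi_{\mathbf k}-g(\ln|\mathbf n|)\psi^{-1}(\ln|\mathbf n|)$, $\mathbf n\in\mathbb N^d$, where the $\xi_{\mathbf k}$ have $\varphi$-subgaussian norms at most 1, $\psi$ is the Young–Fenchel transform of $\varphi$, and $g>0$ is non-decreasing. Al Hayek, Donhauzer, Giuliano, Olenko and Volodin gave an integral condition on $(\varphi,g)$ under which $Y^+_{\mathbf n}\to0$. We show that, for identically distributed and arbitrarily dependent $\xi_{\mathbf k}$, this condition is necessary for convergence of the *negative* parts. For such arrays with $g\equiv1$, we obtain lower bounds on the centering error that hold for every $\varphi$, with constants attained for suitable $\varphi$. We also determine how far the condition can be weakened when $g\equiv1$ and the variables are independent with different laws.

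## 1 Introduction

Almost sure stability of maxima is well understood for independent variables with a prescribed common law. For sequences we refer to Barndorff-Nielsen [3] and to the series criterion of Klass [9]. Relative stability with multidimensional indices is treated in [11]. A second line of work starts from the Gaussian result of Pickands [12] and prescribes only a bound $Ee^{t\xi}\le e^{\varphi(t)}$. It was developed for sequences in [7] and for double arrays by Al Hayek, Donhauzer, Giuliano, Olenko and Volodin [1].

Write $|\mathbf n|=n_1\cdots n_d$. Let the variables $\xi_{\mathbf k}$, $\mathbf k\in\mathbb N^d$, satisfy the above bound, and let $g$ be positive and non-decreasing on $[0,\infty)$. Put

$$X_{\mathbf k}=g(\ln|\mathbf k|)\xi_{\mathbf k},\quad M_{\mathbf n}=\max_{\mathbf k\le\mathbf n}X_{\mathbf k},\quad a_{\mathbf n}=g(\ln|\mathbf n|)\psi^{-1}(\ln|\mathbf n|),\quad Y_{\mathbf n}=M_{\mathbf n}-a_{\mathbf n}.$$

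By [1, Theorem 1], $Y^+_{\mathbf n}\to0$ a.s. for $d=2$ whenever

$$\int_0^\infty\psi(x)q(x)\exp\Big(-\frac{\varepsilon q(x)}{g(\psi(x)+\ln2)}\Big)dx<\infty\quad\text{for all }\varepsilon>0,\tag{I}$$

where $q$ is the right derivative of $\psi$. The negative parts are handled in [1, Theorem 2] under separate assumptions, which include independence and a common lower bound on the tails.

The purpose of this article is to find the limits of these results. Criteria for a fixed law do not settle the question, because one must first know which tails are compatible with the bound $e^{\varphi(t)}$. For a tail equal to $e^{-\psi}$, the negative parts would be the easier half of the problem. No admissible variable has this tail, and the negative parts turn out to be the harder half.

The results are as follows. The existence statements assume $\liminf_{t\to0}\varphi(t)/t^2>0$, without which all admissible variables vanish.

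- If the $\xi_{\mathbf k}$ have a common law and $Y^-_{\mathbf n}\to0$ in probability, then (I) holds and $Y^+_{\mathbf n}\to0$ a.s. (Theorem 1). Neither independence nor further regularity of $\varphi$ or $g$ is needed.
- For sufficiently regular $g$, condition (I) is equivalent to the existence of i.i.d. $\xi_{\mathbf k}$ with $Y_{\mathbf n}\to0$ a.s. (Theorem 2).
- For $g\equiv1$, condition (I) means that $\gamma=\limsup_{t\to\infty}t^{-1}\ln\varphi(t)$ vanishes. If $\gamma>0$, *every* identically distributed array has $\liminf Y_{\mathbf n}\le-\gamma/2$. If also $d\ge2$, some i.i.d. array has $\limsup Y_{\mathbf n}\ge(d-1)\gamma$ (Theorem 3).
- For $g\equiv1$ and independent variables with possibly different laws, $Y_{\mathbf n}\to0$ a.s. can be achieved exactly when $\ln\ln\varphi(t)=o(t)$ (Theorem 4).
- For $g\equiv1$, every $\varphi$ and every i.i.d. array, almost surely (Theorem 5)
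$$\liminf\Big(\psi(M^+_{\mathbf n})-\ln|\mathbf n|+\tfrac12\ln\ln|\mathbf n|+\ln\ln\ln|\mathbf n|\Big)\le-\ln\big(d\sqrt{2\pi}\big).$$
Equality holds for a centered Gompertz law and a suitable $\varphi$.

The mechanism is a square-root loss in the Chernoff bound. Such factors are familiar for sums of independent variables [2, 13] and in Wiman–Valiron theory [8]. Brazitikos and Chasapis [4] characterise when the Chernoff bound is exact on the logarithmic scale, where this factor is not visible. Here we need the loss to be unavoidable for an arbitrary, possibly irregular, $\varphi$.

Section 2 contains definitions and three lemmas. Necessary conditions are proved in Section 3 and rates in Section 4. Section 5 constructs extremal arrays, and Section 6 lists remaining questions.

Limits in $\mathbf n$ are taken as $\max_ln_l\to\infty$, or equivalently $|\mathbf n|\to\infty$. This is the $\lim(\max)$ convergence of [1]. We write $x^\pm=\max(\pm x,0)$ and denote Lebesgue measure by $\operatorname{mes}$. The positive constants $c,C$ may change from line to line.

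## 2 Definitions and auxiliary results

Background on the following notions can be found in [5].

**Definition 1.** An Orlicz $N$-function is an even convex function $\varphi:\mathbb R\to[0,\infty)$ that vanishes only at $0$ and satisfies $\varphi(t)/t\to0$ as $t\to0$ and $\varphi(t)/t\to\infty$ as $t\to\infty$. Its Young–Fenchel transform $\psi(x)=\sup_t(tx-\varphi(t))$ is again an $N$-function.

Throughout, $\varphi$ is an $N$-function. On $[0,\infty)$ put $\chi=\psi^{-1}$ and $Q=q\circ\chi$. The function $Q$ is non-decreasing, unbounded, and positive on $(0,\infty)$. For $u,v>0$ and $\theta\ge1$, convexity gives

$$\chi(u)-\chi(v)=\int_v^u\frac{dr}{Q(r)},\qquad u\le\chi(u)Q(u),\qquad\chi(\theta u)\le\theta\chi(u),\tag{1}$$

$$\varphi(Q(v))=Q(v)\chi(v)-v.\tag{2}$$

**Definition 2.** The class $\mathcal S_\varphi$ consists of the centered random variables $\xi$ with $Ee^{t\xi}\le e^{\varphi(t)}$ for all real $t$. Equivalently, the $\varphi$-subgaussian norm $\tau_\varphi(\xi)$ is at most 1.

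We always assume $\xi_{\mathbf k}\in\mathcal S_\varphi$. This is the assumption $\tau_\varphi(X_{\mathbf k})\le g(\ln|\mathbf k|)$ of [1]. For $\xi\in\mathcal S_\varphi$ write $T(x)=P(\xi\ge x)$. Markov's inequality with $t=Q(v)$ and (2) give

$$T(\chi(v)+y)\le e^{-v-yQ(v)},\qquad v>0,\ y\in\mathbb R.\tag{3}$$

Since $\ln Ee^{t\xi}\sim t^2E\xi^2/2$ as $t\to0$, the class contains a non-zero variable only if

$$\liminf_{t\to0}\varphi(t)/t^2>0.\tag{4}$$

**Lemma 1.** *For $\ell=\ln$ and for $\ell=\ln\ln$,*
$$\limsup_{u\to\infty}\frac{\ell(u)}{Q(u)}=\limsup_{t\to\infty}\frac{\ell(\varphi(t))}{t}.$$

*Proof.* If $t=Q(u)$, then $\varphi(t+1)\ge(t+1)\chi(u)-u\ge\chi(u)$. Hence $u\le t\varphi(t+1)$ by (1).

Conversely, for large $t$ let $u=\psi(\varphi(t)/t)$, so that $u\ge\varphi(t)/t$. By (2), $\varphi(Q(u))/Q(u)<\chi(u)=\varphi(t)/t$, and therefore $Q(u)<t$.

The two inequalities follow because $\ell(ty)\le\ell(y)+\ln t$ for large $t$ and $y$. ∎

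**Lemma 2.** *Assume (4). There is $c_0=c_0(\varphi)>0$ with the following property. Let $u_k\ge1$ be distinct, $w_k\ge0$ and $\sum_kw_k\le1$. If $\xi$ takes each of the values $\pm\chi(u_k)$ with probability $c_0w_ke^{-u_k}$ and is $0$ otherwise, then $\xi\in\mathcal S_\varphi$.*

*Proof.* We have
$$Ee^{t\xi}-1=2c_0\sum_kw_ke^{-u_k}\big(\cosh(t\chi(u_k))-1\big),$$
and Young's inequality gives $e^{-u}\cosh(t\chi(u))\le e^{\varphi(t)}$.

For $|t|\ge1$ the right side is at most $2c_0e^{\varphi(t)}$. This is at most $e^{\varphi(t)}-1$ if $2c_0\le1-e^{-\varphi(1)}$.

For $|t|\le1$ use $\cosh(tx)-1\le t^2\cosh x$. The right side is then at most $2c_0e^{\varphi(1)}t^2$, which by (4) is at most $\varphi(t)$ for small $c_0$. ∎

The next lemma is the main tool. It says that a tail cannot stay close to the bound (3) over a long interval on which $Q$ varies moderately.

**Lemma 3.** *Let $\xi\in\mathcal S_\varphi$ and $\Delta>0$. Let $I_k=[A_k,A_k+L_k]\subset(0,\infty)$ satisfy $L_k\to\infty$ and $Q(A_k+L_k)\le(1+\Delta)Q(A_k)$. Suppose that $h_k>0$, $\eta_k\ge0$ and*
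$$T(\chi(u)-\eta_k)\ge h_ke^{-u}\quad\text{for }u\in I_k\setminus B_k,\qquad\text{where }\operatorname{mes}B_k=o(L_k).$$
*Then*
$$\limsup_{k\to\infty}h_k\sqrt{L_k}\,e^{-\eta_kQ(A_k+L_k)}\le(1+\Delta)\sqrt{\frac{\Delta}{2\pi}}.$$

*Proof.* We omit the index $k$. Let $v\in I$ and $t=Q(v)$. The substitution $x=\chi(u)$ gives
$$e^{\varphi(t)+t\eta}\ge Ee^{t(\xi+\eta)}=t\int_{\mathbb R}e^{tx}T(x-\eta)\,dx\ge\frac h{1+\Delta}\int_{I\setminus B}e^{t\chi(u)-u}\,du.$$
By (1) and (2), $t\chi(u)-u-\varphi(t)=-D(v,u)$, where
$$D(v,u)=\int_v^u\frac{Q(r)-Q(v)}{Q(r)}\,dr\ge0.$$
Hence
$$\int_{I\setminus B}e^{-D(v,u)}\,du\le\frac{1+\Delta}{h}\,e^{\eta Q(A+L)},\qquad v\in I.\tag{5}$$

We average this inequality over $v$. Fix $z>0$, and put $S=z\sqrt L$ and $J=[A+S,A+L-S]$. As $Q$ is monotone, for $|r|\le S$,
$$\int_J|Q(v+r)-Q(v)|\,dv\le|r|\big(Q(A+L)-Q(A)\big)\le|r|\Delta Q(A).$$
It follows that $\int_JD(v,v+s)\,dv\le\Delta s^2/2$ for $|s|\le S$. By Jensen's inequality,
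$$\frac1{L-2S}\int_Je^{-D(v,v+s)}\,dv\ge\exp\Big(-\frac{\Delta s^2}{2(L-2S)}\Big).$$

Integrate over $|s|\le S$. Discarding the pairs with $v+s\in B$ costs at most $2S\operatorname{mes}B/(L-2S)=o(\sqrt L)$. Thus the average over $J$ of the left side of (5) is at least
$$\sqrt L\Big(\int_{-z}^ze^{-\Delta y^2/2}\,dy+o(1)\Big).$$
Let $k\to\infty$ and then $z\to\infty$. ∎

## 3 On necessary conditions for convergence of running maxima

For $u>1$ put
$$\rho(u)=\frac{Q(u)}{g(u+\ln2)\ln u}.$$
After the substitution $u=\psi(x)$, condition (I) becomes
$$\int_2^\infty u^{1-\varepsilon\rho(u)}\,du<\infty\quad\text{for all }\varepsilon>0.\tag{6}$$

Thus $\rho(u)\to\infty$ implies (I). The converse holds if $g(2u)=O(g(u))$. Indeed, suppose that $\rho(U)\le K$ for arbitrarily large $U$. Then $\rho\le CK$ on $[U/2,U]$, and (6) fails for $\varepsilon=1/(CK)$.

**Theorem 1.** *Let $d\ge1$, let $\varphi$ be any $N$-function, and let $g$ be positive and non-decreasing. Let $\xi_{\mathbf k}\in\mathcal S_\varphi$ be identically distributed, with arbitrary dependence. If $Y^-_{(N,1,\dots,1)}\to0$ in probability as $N\to\infty$, then $\rho(u)\to\infty$. Consequently (I) holds and $Y^+_{\mathbf n}\to0$ a.s.*

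*Proof.* Suppose that $\liminf\rho<K<\infty$, and call $U$ *critical* if $\rho(U)\le K$. Put $\varepsilon=1/(20K)$, $g_N=g(\ln N)$ and $x_N=\chi(\ln N)$. By the assumption and the union bound, for all large $N$,
$$\sum_{k=1}^NT\Big(\frac{g_Nx_N-\varepsilon}{g_k}\Big)\ge\frac12.\tag{7}$$
The terms of this sum are non-decreasing in $k$.

Let $U$ be a large critical point. Put $N_0=\lceil2e^U\rceil$, $G=g_{N_0}$ and $\eta=2\varepsilon/G$. Since $G\ge g(U+\ln2)$,
$$Q(U)\le KG\ln U,\qquad e^{\eta Q(U)}\le U^{1/10}.\tag{8}$$

*Step 1: $g$ varies slowly to the left of $U$.* We show that
$$g(U-\sqrt U)\ge G/2.\tag{9}$$

Suppose that $e^{U/2}\le N\le N_0$ and $g_N\ge G/2$. Put $v=\min(\ln N,U)$, so that $N\le3e^v$. By (3) and (8), each term of (7) is at most
$$T(\chi(v)-\eta)\le3U^{1/10}/N.$$
Let $N'=\lfloor N(1-U^{-1/5})\rfloor$. The terms with $k>N'$ contribute at most $1/4$ to (7), so
$$T\Big(\frac{g_Nx_N-\varepsilon}{g_{N'}}\Big)\ge\frac1{4N}.$$
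By (3) and (1), this implies
$$\frac{g_Nx_N-\varepsilon}{g_{N'}}\le\chi(\ln(4N))\le x_N\Big(1+\frac{\ln4}{\ln N}\Big).$$
Also $1/x_N\le1/\chi(U/2)\le2Q(U)/U$ by (1). Using (8), we obtain
$$g_N-g_{N'}\le\frac{\varepsilon}{x_N}+\frac{G\ln4}{\ln N}\le\frac{G\ln U}{U}.$$

Starting from $N_0$, apply the map $N\mapsto N'$ exactly $\lceil U^{4/5}\rceil$ times. Each step lowers $\ln N$ by an amount between $U^{-1/5}$ and $2U^{-1/5}$, so $N$ stays above $e^{U/2}$. Since $\lceil U^{4/5}\rceil\ln U/U<1/2$, induction shows that $g_N\ge G/2$ at every step. At the end, $\ln N\le U+\ln3-U^{3/5}\le U-\sqrt U$. This proves (9).

*Step 2: $Q$ varies quickly to the left of $U$.* For $u\in[U-\sqrt U,U]$, apply (7) with $N=\lceil e^u\rceil$. By (9),
$$T(\chi(u)-\eta)\ge T(x_N-\varepsilon/g_N)\ge\frac1{2N}\ge\frac{e^{-u}}4.$$
Suppose that $Q(U)\le8Q(U-\sqrt U)$ along an unbounded sequence of critical points. Lemma 3 with $\Delta=7$, $L=\sqrt U$ and $h=1/4$, together with (8), would then make $U^{1/4-1/10}$ bounded. Hence, for all large critical $U$,
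$$Q(U-\sqrt U)<Q(U)/8.\tag{10}$$

*Step 3: descent.* For $U\ge4$ we have $U-\sqrt U\ge U/2$ and $\ln(U-\sqrt U)\ge\frac12\ln U$. By (9) and (10), there is $U_*\ge4$ such that every critical $U\ge U_*$ satisfies
$$\rho(U-\sqrt U)\le\rho(U)/2.$$
In particular, $U-\sqrt U$ is critical too.

Start from a large critical point and repeat this step until the point enters $[U_*/2,U_*)$. The number of steps can be made arbitrarily large, so $\rho$ has infimum $0$ on that interval. This is impossible, because there
$$\rho\ge\frac{Q(U_*/2)}{g(U_*+\ln2)\ln U_*}>0.$$
Therefore $\rho(u)\to\infty$, and (I) follows.

The last assertion uses the Borel–Cantelli argument of [1]. For any $\varepsilon>0$ and $u=\ln|\mathbf n|>1$, inequality (3) gives
$$P(X_{\mathbf n}\ge a_{\mathbf n}+\varepsilon)\le|\mathbf n|^{-1}u^{-\varepsilon\rho(u)}.$$
These bounds are summable, since $\sum_{|\mathbf n|\ge2}|\mathbf n|^{-1}(\ln|\mathbf n|)^{-d-1}<\infty$. As $a_{\mathbf n}$ is non-decreasing and tends to infinity, $\limsup Y_{\mathbf n}\le\varepsilon$ a.s. ∎

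**Remark 1.** The assumptions of [1, Theorem 2] consist of independence and conditions imposed uniformly on the laws of the $\xi_{\mathbf k}$. If an array satisfies assumptions of this kind, so do independent copies of one of its entries. Hence no theorem of this form can apply to a pair $(\varphi,g)$ that violates (I). For example, when $\varphi(t)=t^2/2$, the growth $g(u)=o(\sqrt u/\ln u)$ is the most that such a theorem can allow.

For regular $g$, condition (I) is the only obstruction.

**Theorem 2.** *Assume (4), $g(2u)=O(g(u))$ and $(g(u)-g(u-d))\chi(u)\to0$ as $u\to\infty$. The following are equivalent:*

*(a) condition (I) holds;*

*(b) $Y^-_{\mathbf n}\to0$ in probability for some identically distributed $\xi_{\mathbf k}\in\mathcal S_\varphi$;*

*(c) $Y_{\mathbf n}\to0$ a.s. for some i.i.d. $\xi_{\mathbf k}\in\mathcal S_\varphi$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 1.

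Assume (a). Then $\rho(u)\to\infty$, so the last part of the previous proof gives $Y^+_{\mathbf n}\to0$ a.s. for every array. Take i.i.d. variables from Lemma 2 with $u_k=k$ and $w_k=1/(k(k+1))$. They satisfy $T(\chi(v))\ge cv^{-2}e^{-v}$ for $v\ge1$.

Let $u=\ln|\mathbf n|$ be large and put $v=u-4\ln u$. Then $T(\chi(v))\ge cu^2/|\mathbf n|$. The corner
$$\Gamma_{\mathbf n}=\{\mathbf k:\ n_l/2<k_l\le n_l\text{ for all }l\}$$
has at least $2^{-d}|\mathbf n|$ sites, all with $\ln|\mathbf k|>u-d$. The probability that $\xi_{\mathbf k}<\chi(v)$ throughout $\Gamma_{\mathbf n}$ is at most $e^{-cu^2}$, which is summable over $\mathbf n$. Hence a.s., for large $|\mathbf n|$,
$$-Y_{\mathbf n}\le g(u)\chi(u)-g(u-d)\chi(v)\le\big(g(u)-g(u-d)\big)\chi(u)+\frac{4g(u)\ln u}{Q(u/2)}.$$
The first term tends to $0$ by assumption, and the second is $O(1/\rho(u/2))$. ∎

**From now on $g\equiv1$.** By Lemma 1,
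$$\gamma:=\limsup_{t\to\infty}\frac{\ln\varphi(t)}t=\limsup_{u\to\infty}\frac{\ln u}{Q(u)}\in[0,\infty],$$
and (I) is equivalent to $\gamma=0$. The next result measures the error when (I) fails.

**Theorem 3.** *Let $g\equiv1$ and $0<\gamma\le\infty$.*

*(i) Every identically distributed array in $\mathcal S_\varphi$ satisfies $\liminf Y_{\mathbf n}\le-\gamma/2$ a.s.*

*(ii) If (4) holds and $d\ge2$, some i.i.d. array in $\mathcal S_\varphi$ satisfies $\limsup Y_{\mathbf n}\ge(d-1)\gamma$ a.s.*

*Proof.* (i) Suppose that $P(\liminf Y_{\mathbf n}>-\eta)>0$ for some $0<\eta<\gamma/2$. Fatou's lemma and the union bound give $NT(\chi(\ln N)-\eta)\ge c$ for large $N$. Taking $N=\lceil e^u\rceil$, we get $T(\chi(u)-\eta)\ge ce^{-u}$ for all large $u$.

Fix $\gamma'\in(2\eta,\gamma)$ and take arbitrarily large $U$ with $Q(U)\le(\ln U)/\gamma'$. Split $[U/2,U]$ into $\lceil\ln U\rceil$ equal intervals. On one of them $Q$ at most doubles, since otherwise $Q(U)\ge2^{\ln U}Q(1)$. Lemma 3 with $\Delta=1$ then shows that $\sqrt{U/\ln U}\,U^{-\eta/\gamma'}$ is bounded. This contradicts $\eta/\gamma'<1/2$.

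(ii) Choose increasing $u_k\ge e^k$ with $\ln u_k/Q(u_k)\to\gamma$, and use Lemma 2 with $w_k=1/(k(k+1))$. Let $0<\varepsilon<(d-1)\gamma$ and $v_k=u_k-\varepsilon Q(u_k)$. Then $v_k\sim u_k$, and $\chi(v_k)+\varepsilon\le\chi(u_k)$ by (1).

For large $v$ there are at least $cv^{d-1}e^v$ indices with $|\mathbf n|\le e^v$. Therefore, for all large $k$,
$$\sum_{\mathbf n}P(\xi_{\mathbf n}\ge a_{\mathbf n}+\varepsilon)\ge c\,v_k^{d-1}e^{v_k}w_ke^{-u_k}=u_k^{\,d-1-\varepsilon/\gamma+o(1)}.$$
The right side is unbounded, so the series diverges. The second Borel–Cantelli lemma gives $\limsup Y_{\mathbf n}\ge\varepsilon$ a.s. ∎

**Corollary 1.** *Let $g\equiv1$ and $d\ge2$, and assume (4). Then $Y^+_{\mathbf n}\to0$ a.s. for all i.i.d. arrays in $\mathcal S_\varphi$ if and only if (I) holds.*

Thus [1, Corollary 1] cannot be improved even for i.i.d. arrays. Example 4 shows that this conclusion fails for $d=1$.

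If the common law is given up, exactly one logarithm can be gained.

**Theorem 4.** *Let $g\equiv1$ and assume (4). There is an array of independent variables in $\mathcal S_\varphi$ with $Y_{\mathbf n}\to0$ a.s. if and only if $\ln\ln\varphi(t)=o(t)$.*

*Proof.* By Lemma 1, the condition means that $Q(u)/\ln\ln u\to\infty$.

*Sufficiency.* Put $v(u)=u-2\ln\ln u$. For large $|\mathbf k|$, let $\xi_{\mathbf k}$ be the variable of Lemma 2 with the single level $v(\ln|\mathbf k|)$ and weight 1. Let $\xi_{\mathbf k}=0$ for the remaining $\mathbf k$, and take all variables independent. Then $Y_{\mathbf n}\le0$.

For $\mathbf m=(2^{i_1},\dots,2^{i_d})$ with $|\mathbf m|$ large, the probability that $\Gamma_{\mathbf m}$ contains no positive entry is at most $\exp(-c(\ln\ln|\mathbf m|)^2)$. This is summable over $i_1,\dots,i_d$. Every $\mathbf n$ dominates such an $\mathbf m$ with $|\mathbf m|\ge2^{-d}|\mathbf n|$. Hence a.s., for large $u=\ln|\mathbf n|$,
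$$Y_{\mathbf n}\ge\chi(v(u-2d))-\chi(u)\ge-\frac{3\ln\ln u}{Q(u/2)}\to0.$$

*Necessity.* It suffices to consider the first coordinate axis, so let $d=1$. Suppose that $Q(U)\le K\ln\ln U$ for arbitrarily large integers $U$. Put $\varepsilon=1/(2K)$.

For the integers $i$ with $U/2\le i\ln U\le U$, let $N_i=U^i$ and $b_i=\chi(\ln N_i)-\varepsilon$. The number of these $i$ lies between $U/(3\ln U)$ and $U/\ln U$. By (3), $P(\xi_k\ge b_i)\le\sqrt{\ln U}/N_i$ for all $k$.

The probability that $\xi_k\ge b_i$ for some $i$ and some $k\le N_i/U$ is thus at most $(\ln U)^{-1/2}$. The events
$$\{\xi_k<b_i\text{ for all }N_i/U<k\le N_i\}$$
are independent, and each has probability at least $e^{-2\sqrt{\ln U}}$. One of them therefore occurs with probability tending to 1.

So, with probability tending to 1, $Y_N<-\varepsilon$ for some $N\ge e^{U/2}$. Hence $\liminf Y_N\le-\varepsilon$ a.s. ∎

## 4 On the best possible convergence rate

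We now bound the accuracy of the centering, whether or not (I) holds. Put
$$\alpha=\liminf_{u\to\infty}\frac{\ln Q(u)}{\ln u},\qquad R_{\mathbf n}=\frac{\sqrt{2\pi\ln|\mathbf n|}}{|\mathbf n|}\,e^{\psi(M_{\mathbf n}^+)}.$$
By (1), $\int_1^\infty du/Q(u)=\infty$. Hence $0\le\alpha\le1$ for every $\varphi$. In the classical subgaussian case $\alpha=1/2$.

**Lemma 4.** *Let $\xi\in\mathcal S_\varphi$, $\sigma>\sqrt\alpha$ and $p(u)=\sigma e^{-u}/\sqrt{2\pi u}$. The set $H=\{u\ge1:T(\chi(u))<p(u)\}$ has positive upper density.*

*Proof.* Suppose that $H$ has density zero. Fix $\beta\in(\alpha,\sigma^2)$ and $\delta>0$. There are arbitrarily large $A$ with $Q((1+\delta)A)\le(1+\delta)^\beta Q(A)$, since otherwise $Q(u)\ge cu^\beta$ for large $u$.

Apply Lemma 3 with
$$L=\delta A,\quad\Delta=(1+\delta)^\beta-1,\quad\eta=0,\quad h=\frac{\sigma}{\sqrt{2\pi(1+\delta)A}}.$$
It gives $\sigma^2\delta/(1+\delta)\le(1+\Delta)^2\Delta$. Dividing by $\delta$ and letting $\delta\to0$ yields $\sigma^2\le\beta$, a contradiction. ∎

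**Remark 2.** In particular, no variable in $\mathcal S_\varphi$ has the tail $\frac12e^{-\psi(x)}$. The reflected Weibull variables of [1, Example 4] have this tail with $\psi(x)=(|x|/b)^\theta$. Their norm with respect to the transform of this $\psi$ therefore exceeds 1 for every $b$, so the normalisation $\tau_\varphi\le1$ used there is not available.

**Theorem 5.** *Let $g\equiv1$, let $\varphi$ be any $N$-function, and let $\xi_{\mathbf k}\in\mathcal S_\varphi$ be identically distributed.*

*(i) Under arbitrary dependence, $P(\liminf R_{\mathbf n}>y)\le\sqrt\alpha/y$ for all $y>0$.*

*(ii) If the variables are independent, then*
$$\liminf R_{\mathbf n}\ln\ln|\mathbf n|\le\frac{\sqrt\alpha}d\quad\text{a.s.}$$

*Proof.* Take $\sigma$, $p$ and $H$ as in Lemma 4.

(i) Choose $u_i\in H$ with $u_i\to\infty$. Put $N_i=\lceil\sqrt{2\pi u_i}\,e^{u_i}/y\rceil$ and $\mathbf n_i=(N_i,1,\dots,1)$. If $M_{\mathbf n_i}<\chi(u_i)$, then $R_{\mathbf n_i}\le y(1+o(1))$. So on the event $\{\liminf R_{\mathbf n}>y\}$ we have $M_{\mathbf n_i}\ge\chi(u_i)$ for all large $i$. By Fatou's lemma, this event has probability at most $\lim N_ip(u_i)=\sigma/y$. Let $\sigma\downarrow\sqrt\alpha$.

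(ii) We apply the second moment method to nearly independent windows. Related moment computations for the Pareto record frontier appear in [6].

There are $\theta>0$ and arbitrarily large integers $U$ with $\operatorname{mes}(H\cap[U,2U])\ge\theta U$. Choose at least $\theta U/(2\ln U)$ points of $H\cap[U,2U]$ at mutual distances at least $\ln U$. Fix $0<b<d$ and put $\lambda=b\ln U$.

For each chosen point $u$ and all integers $0\le i_1,\dots,i_{d-1}\le U/(d\ln U)$, define a window by
$$n_l=U^{i_l}\quad(l<d),\qquad n_d=\Big\lfloor\frac{\lambda}{p(u)\,n_1\cdots n_{d-1}}\Big\rfloor.$$
This gives at least $c(U/\ln U)^d$ pairs $(u,\mathbf n)$. For large $U$ we have $n_d\ge\lfloor e^{U/d}\rfloor$. Thus $|\mathbf n|p(u)\le\lambda$, and $|\mathbf n|p(u)\sim\lambda$ uniformly over the pairs.

The event $F=\{M_{\mathbf n}<\chi(u)\}$ satisfies
$$P(F)\ge(1-p(u))^{\lambda/p(u)}\ge\tfrac12U^{-b}.$$
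Let $F'$ correspond to a different pair $(u',\mathbf n')$, and let $\mathbf n\wedge\mathbf n'$ be the coordinatewise minimum. By independence,
$$\frac{P(F\cap F')}{P(F)P(F')}=\big(1-\min\{T(\chi(u)),T(\chi(u'))\}\big)^{-|\mathbf n\wedge\mathbf n'|}.$$

If $u'>u$, then $p(u')\le p(u)/U$. If $u'=u$, we may assume that $n'_l\le n_l/U$ for some $l$, so $|\mathbf n\wedge\mathbf n'|\le|\mathbf n|/U$. In both cases
$$|\mathbf n\wedge\mathbf n'|\min\{p(u),p(u')\}\le\lambda/U,$$
and the ratio above is at most $e^{2\lambda/U}$.

Let $W$ count the events $F$ that occur. Then
$$EW\ge cU^{d-b}(\ln U)^{-d}\to\infty,\qquad EW^2\le EW+e^{2\lambda/U}(EW)^2.$$
Hence $P(W>0)\ge(EW)^2/EW^2\to1$, and a.s. $W>0$ for infinitely many $U$.

For all our pairs, $\ln|\mathbf n|\sim u$ and $\ln\ln|\mathbf n|\sim\ln U$. On $F$ we therefore have
$$R_{\mathbf n}\ln\ln|\mathbf n|\le(1+o(1))\frac{\sigma\ln U}{|\mathbf n|p(u)}=\frac\sigma b+o(1).$$
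Let $\sigma\downarrow\sqrt\alpha$ and $b\uparrow d$. ∎

Taking logarithms in (ii) and using $\alpha\le1$ gives the inequality displayed in the Introduction. Convexity of $x\mapsto\psi(x^+)$ also gives
$$q(a_{\mathbf n})Y_{\mathbf n}\le\psi(M^+_{\mathbf n})-\ln|\mathbf n|=\ln R_{\mathbf n}-\tfrac12\ln(2\pi\ln|\mathbf n|).$$
Since $\liminf R_{\mathbf n}<\infty$ a.s. by (i), we obtain the following.

**Corollary 2.** *For $g\equiv1$, every identically distributed array in $\mathcal S_\varphi$ satisfies*
$$\liminf\frac{q(a_{\mathbf n})Y_{\mathbf n}}{\ln\ln|\mathbf n|}\le-\frac12\quad\text{a.s.}$$

For $\varphi(t)=t^2/2$, no choice of common law and dependence can therefore make $Y_{\mathbf n}=o(\ln\ln|\mathbf n|/\sqrt{\ln|\mathbf n|})$.

## 5 Theoretical examples

The first three examples share one construction. Let $f$ be one of the functions
$$z^r\ \ (r>1),\qquad e^z-1,\qquad(1+z)\ln(1+z)-z,$$
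and let $P(Z\ge z)=e^{-f(z)}$ for $z\ge0$. These are the Weibull, Gompertz and Poisson-type tails. Put
$$\mu=EZ,\qquad\xi=Z-\mu,\qquad\Lambda(t)=\ln Ee^{t\xi},\qquad\varphi(t)=\max\{\Lambda(t),\Lambda(-t)\}.$$
Then $\varphi$ is an $N$-function and $\xi\in\mathcal S_\varphi$. As $\xi$ is bounded below but not above, $\varphi(t)=\Lambda(t)$ for large $t$.

Each $f$ is convex, and $f''(z+s/\sqrt{f''(z)})\sim f''(z)$ as $z\to\infty$, locally uniformly in $s$. Laplace's method with $t=f'(z)$ thus gives
$$Ee^{tZ}=1+t\int_0^\infty e^{ty-f(y)}\,dy\sim f'(z)\sqrt{\frac{2\pi}{f''(z)}}\,e^{tz-f(z)}.$$
Using this $t$ in the definition of $\psi$, and (3) for the upper bound, we get
$$f(z)-\frac12\ln\frac{2\pi f'(z)^2}{f''(z)}+o(1)\le\psi(z-\mu)\le f(z).\tag{11}$$

In particular, $\psi(x)\sim f(x+\mu)$. The inequalities $\psi(x)/x\le q(x)\le(\psi(2x)-\psi(x))/x$ and $\alpha\le1$ now give the following.

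- In the Weibull case $\alpha=1-1/r$, and in the Gompertz case $\alpha=1$. In both, $f'^2/f''\sim f/\alpha$.
- In the Poisson-type case $Q(u)\sim\ln u$, so $\gamma=1$. Here $f'^2/f''=f^{1+o(1)}$.

Let $V_{\mathbf k}$ be uniform on $(0,1)$, and put $\xi_{\mathbf k}=f^{-1}(-\ln V_{\mathbf k})-\mu$. Suppose that a.s., for large $|\mathbf n|$,
$$\min_{\mathbf k\le\mathbf n}V_{\mathbf k}\le\frac{\lambda_{\mathbf n}}{|\mathbf n|},\qquad\text{where }\ln\lambda_{\mathbf n}=o(\ln\ln|\mathbf n|).\tag{12}$$
Then $M_{\mathbf n}\ge z-\mu$ with $f(z)=\ln(|\mathbf n|/\lambda_{\mathbf n})$. In the Weibull and Gompertz cases, (11) yields
$$R_{\mathbf n}\ge(\sqrt\alpha+o(1))/\lambda_{\mathbf n}.\tag{13}$$

**Example 1 (equality in Theorem 5(ii)).** Let the $V_{\mathbf k}$ be independent. We check that (12) holds with $\lambda_{\mathbf n}=b\ln\ln|\mathbf n|$ for every $b>d$.

Choose $\theta>1$ with $b'=b\theta^{-d}>d$, and consider the grid points $\mathbf m=(\lceil\theta^{i_1}\rceil,\dots,\lceil\theta^{i_d}\rceil)$, $i_l\ge0$. For large $|\mathbf m|$,
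$$P\Big(\min_{\mathbf k\le\mathbf m}V_{\mathbf k}>\frac{b'\ln\ln|\mathbf m|}{|\mathbf m|}\Big)\le(\ln|\mathbf m|)^{-b'}\le C(i_1+\dots+i_d)^{-b'},$$
which is summable. Every $\mathbf n$ dominates a grid point with $|\mathbf m|\ge\theta^{-d}|\mathbf n|$, and (12) follows.

By (13) and Theorem 5(ii), $\liminf R_{\mathbf n}\ln\ln|\mathbf n|=\sqrt\alpha/d$ a.s. for the Weibull and Gompertz arrays. The constant is therefore attained for every $d$ and every $\alpha\in(0,1]$.

**Example 2 (equality in Theorem 3(i)).** Take the Poisson-type tail and independent $V_{\mathbf k}$. With $u=\ln|\mathbf n|$, relations (11) and (12) give $\psi(M_{\mathbf n}^+)\ge u-(\frac12+o(1))\ln u$. By (1),
$$Y_{\mathbf n}\ge-\frac{(\frac12+o(1))\ln u}{Q(u/2)}\to-\frac12.$$
Thus $\liminf Y_{\mathbf n}=-\gamma/2$ a.s. with $\gamma=1$. Replacing $\xi$ by $\gamma\xi$ and $\varphi(t)$ by $\varphi(\gamma t)$ gives any $\gamma\in(0,\infty)$.

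**Example 3 (dependence removes the triple logarithm).** We construct uniform variables that satisfy (12) with the constant $\lambda_{\mathbf n}=c_d:=d^d/d!$. For $d=1$ this gives a maximally dependent sequence, whose existence is due to Lai and Robbins [10].

Let $S$ have density $s^de^{-s}/d!$ on $(0,\infty)$, and let $(\zeta_1,\dots,\zeta_d)$ be an independent uniform point of $[0,1)^d$. Consider the points $\mathbf y$ with coordinates
$$y_l=\exp\big((i_l+\zeta_l)S/d\big),\qquad i_l\in\mathbb Z,$$
and give $\mathbf y$ the mark $c_de^{-S}/|\mathbf y|$. For each $\mathbf n$, some point satisfies $e^{-S/d}n_l<y_l\le n_l$ for all $l$. Its mark is less than $c_d/|\mathbf n|$.

Given $S=s$, the points have mean measure $(d/s)^d\,d\mathbf y/|\mathbf y|$. The expected number of points in the cell $\Pi_{\mathbf k}=\prod_l(k_l-1,k_l]$ with mark at most $v$ is therefore
$$\int_{\Pi_{\mathbf k}}\frac{d\mathbf y}{|\mathbf y|}\int_0^\infty c_de^{-s}\,\mathbf 1\{c_de^{-s}\le v|\mathbf y|\}\,ds\le v.$$

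Let $\widetilde V_{\mathbf k}$ be the infimum of $1$ and the marks in $\Pi_{\mathbf k}$. Its distribution function satisfies $F_{\mathbf k}(v)\le v$ for $v\ge0$. Choose $V_{\mathbf k}$ uniformly between $F_{\mathbf k}(\widetilde V_{\mathbf k}-)$ and $F_{\mathbf k}(\widetilde V_{\mathbf k})$. Then $V_{\mathbf k}$ is uniform on $(0,1)$ and $V_{\mathbf k}\le\widetilde V_{\mathbf k}$, so (12) holds.

By (13), the resulting Weibull and Gompertz arrays satisfy
$$\liminf R_{\mathbf n}\ge\sqrt\alpha\,d!/d^d\quad\text{a.s.}$$
Theorem 5(i) excludes any almost sure lower bound larger than $\sqrt\alpha$. So the power of $\ln|\mathbf n|$ in $R_{\mathbf n}$ is optimal in every dimension, and the constant $\sqrt\alpha$ is optimal for $d=1$.

**Example 4 (double arrays differ from sequences).** Let $y_1=1$ and $y_k=e^{k^2}$ for $k\ge2$. Define $\psi$ by $q(x)=x$ on $[0,1)$ and $q(x)=k$ on $[y_k,y_{k+1})$. Its transform $\varphi$ equals $t^2/2$ for $|t|\le1$, and $\gamma=\infty$.

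On $[y_k,y_{k+1})$ we have $\psi(x)=kx-\varphi(k)$ by (2). Hence every $\xi\in\mathcal S_\varphi$ satisfies, for $\varepsilon>0$,
$$\sum_{N\ge1}P\big(\xi>\chi(\ln N)+\varepsilon\big)\le Ee^{\psi((\xi-\varepsilon)^+)}\le e^{1/2}+\sum_{k\ge1}Ee^{k(\xi-\varepsilon)-\varphi(k)}\le e^{1/2}+\sum_{k\ge1}e^{-k\varepsilon}<\infty.$$

Thus $Y_N^+\to0$ a.s. for *every* identically distributed sequence in $\mathcal S_\varphi$, although (I) fails. By Theorem 3(ii), the same class contains an i.i.d. double array with $\limsup Y_{m,j}=+\infty$ a.s.

## 6 Conclusions and future studies

For arrays with a common law after scaling, the integral condition of [1] is necessary for convergence of the negative parts. Under (4) and mild regularity of $g$, it is also sufficient for the existence of a convergent i.i.d. array. For $g\equiv1$ and under (4), the boundary is $\ln\varphi(t)=o(t)$, and it moves to $\ln\ln\varphi(t)=o(t)$ for independent variables with different laws.

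The following questions are not settled here:

- the best almost sure lower bound for $\liminf R_{\mathbf n}/\sqrt\alpha$ attainable by dependent arrays with $\alpha>0$ and $d\ge2$, which lies between $d!/d^d$ and $1$;
- the largest possible value of $\limsup Y_{\mathbf n}$ over i.i.d. arrays for a given $\varphi$ with $0<\gamma<\infty$;
- the exact regularity of $g$ needed in Theorem 2.

## References

1. N. Al Hayek, I. Donhauzer, R. Giuliano, A. Olenko, A. Volodin. Asymptotics of running maxima for φ-subgaussian random double arrays. arXiv:2101.06366, 2021.
2. R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31 (1960), 1015–1027.
3. O. Barndorff-Nielsen. On the limit behaviour of extreme order statistics. *Ann. Math. Statist.* 34 (1963), 992–1002.
4. S. Brazitikos, G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253, 2024.
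5. V. V. Buldygin, Yu. V. Kozachenko. *Metric Characterization of Random Variables and Random Processes.* American Mathematical Society, 2000.
6. J. A. Fill, D. Q. Naiman, A. Sun. Sharpened localization of the trailing point of the Pareto record frontier. arXiv:2402.17221, 2024.
7. R. Giuliano, T. Ngamkham, A. Volodin. On the asymptotic behavior of the sequence and series of running maxima from a real random sequence. *Statist. Probab. Lett.* 83 (2013), 534–542.
8. W. K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.* 17 (1974), 317–358.
9. M. J. Klass. The Robbins–Siegmund series criterion for partial maxima. *Ann. Probab.* 13 (1985), 1369–1370.
10. T. L. Lai, H. Robbins. Maximally dependent random variables. *Proc. Natl. Acad. Sci. USA* 73 (1976), 286–288.
11. M. Z. F. Li, R. J. Tomkins. Stability of maxima of random variables with multidimensional indices. *Extremes* 7 (2004), 135–147.
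12. J. Pickands III. Maxima of stationary Gaussian processes. *Z. Wahrsch. Verw. Gebiete* 7 (1967), 190–223.
13. M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995), 689–702.
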